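\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\cli}{\mathcal{C}}
\newcommand{\LP}{\mathrm{LP}^\ast}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\DeclareMathOperator{\asp}{asp}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Geometry and Large Demands in the\\
Fault-Tolerant Facility Placement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}
An instance of the \emph{Fault-Tolerant Facility Placement} problem
(FTFP) consists of a set $\fac$ of $n$ \emph{sites} and a set $\cli$
of \emph{clients}, all lying in one metric space. Any number of
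facilities may be opened at site $i$, at cost $f_i\ge0$ each. Client
$j$ has an integer demand $r_j$ and must be connected to $r_j$
distinct facilities, which may share a site. Each of its connections
to site $i$ costs the distance $d_{ij}$. The goal is to minimize the
total cost. Throughout, $R\ge1$ is an integer and all demands are at
least $R$. We write $\OPT$ for the optimal cost and $\LP$ for the
optimum of the natural LP relaxation.

With unit demands FTFP is the uncapacitated facility location problem
(UFL). The first constant ratio for UFL, due to Shmoys, Tardos and
Aardal~\cite{STA}, was gradually lowered to Li's $1.488$~\cite{Li}.
Building on~\cite{OpenAI}, Hajiaghayi, Mahdian and
Mirrokni~\cite{HMM} recently attained the hardness threshold
$1.463\ldots$ of Guha and Khuller~\cite{GK}. Allowing only one facility
per site gives Fault-Tolerant Facility Location (FTFL), for which
Byrka, Srinivasan and Swamy~\cite{BSS} obtained the ratio $1.7245$.

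The study of FTFP began with Xu and Shen~\cite{XS}. Yan and
Chrobak~\cite{YC11} reduced it to FTFL, and later reached the ratio
$1.575$~\cite{YC12}. They also showed in~\cite{YC11} that large
demands help, by giving the ratio $1+O(n/R)$. Rybicki and
Byrka~\cite{RB} obtained a ratio that tends to $1$ with $R$
independently of $n$. Their analysis compares the number of facilities
near a client with a Poisson variable, whose relative fluctuations at
demand $R$ have order $1/\sqrt R$ whatever the metric.

We ask \emph{which property of the sites should take the place of $n$
in the bound $1+O(n/R)$}. For example, can $n$ simply be deleted when
the sites lie in the plane? We answer this for every metric on the
sites. Of several sites at one point only the cheapest matters, so we
assume that sites are distinct points. The \emph{aspect ratio}
$\asp(S)$ of a set $S$ is its diameter divided by its smallest positive
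distance. Define
\[
 \kappa_R=\max\Bigl\{\frac{\sqrt{|S|}}{\asp(S)}\;:\;
 S\subseteq\fac,\ 3\le|S|\le3R\Bigr\},
\]
with $\kappa_R=0$ if $n\le2$.

\begin{theorem}\label{thm:main}
Fix a finite metric space $\fac$ and an integer $R\ge1$. Consider the
instances with sites $\fac$ and demands at least $R$, whose clients
may lie in any metric space containing $\fac$.
\begin{itemize}
\item[(a)] A deterministic polynomial-time algorithm, the same for all
$\fac$ and $R$, finds a solution of cost at most
$(1+330\,\kappa_R/R)\,\LP$.
\item[(b)] Some instance has $\OPT\ge(1+\kappa_R/(330R))\,\LP>0$.
\end{itemize}
\end{theorem}

We always have $\kappa_R\le\sqrt{\min\{n,3R\}}$, with equality for
$n\ge3$ equidistant sites. So in terms of $n\ge3$ and $R$ alone the
integrality gap is $1+\Theta(\sqrt{\min\{n,R\}}/R)$. If the sites lie
in $\reals^p$ with any norm, $p\ge2$, then comparing volumes gives
$|S|\le(3\asp(S))^p$, and hence
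$\kappa_R\le3\min\{n,3R\}^{1/2-1/p}$. In particular, \emph{sites in
the plane admit the ratio $1+O(1/R)$, however many there are}. For
$R\ge n/3$, the next theorem shows that the term $\sqrt n/R$ is a
barrier for all efficient algorithms, and not only for those based on
the LP.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let
$\fac_n$ be $n$-point rational metrics and $R_n\ge n/3$ integers, both
computable in time polynomial in $n$. Then it is NP-hard to
approximate FTFP within $1+c\sqrt n/(R_n\asp(\fac_n))$ on instances
with sites $\fac_n$, demands at least $R_n$, and clients in an
arbitrary metric extension of $\fac_n$.
\end{theorem}

When the clients are confined to the same normed space as the sites,
we gain one more dimension.

\begin{theorem}\label{thm:geo}
Consider instances with demands at least $R$ whose sites and clients
all lie in $\reals^p$.
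\begin{itemize}
\item[(a)] For $p\ge3$ and any norm, the same algorithm finds a
solution of cost at most $(1+1200\,R^{-1/2-1/(p-1)})\,\LP$.
\item[(b)] For the Euclidean norm, the integrality gap is
$1+\Omega(1/R)$ if $p\ge2$. For each fixed $p\ge5$ it is
$1+\Omega(R^{-1/2-5/(2p)+1/p^2})$ as $R\to\infty$.
\end{itemize}
\end{theorem}

Thus the Euclidean gap is $1+\Theta(1/R)$ in dimensions two and three,
and it is not $1+O(1/R)$ in any dimension from five on. In dimension
four we only place it between $1+\Omega(1/R)$ and $1+O(R^{-5/6})$.
Our results concern the rate of convergence. The constants are not
optimized, and we do not improve the known ratios for small $R$.

Our algorithm groups the fractional facilities into bundles of unit
mass and opens one facility per bundle. Bundles are a standard
tool~\cite{CS,CL,YC12,HHLLS}. Sampling from them is the stratified
sampling of numerical integration and discrepancy theory~\cite{Bak,Mat},
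where the exponent $1/2+1/p$ is classical. The main new step is
Lemma~\ref{lem:loss}. It charges a client's loss to a single distance
scale, where a sum over all scales would lose a logarithm in the
plane. The lower bounds adapt ideas of Charikar, Newman and
Nikolov~\cite{CNN} and of Lov\'asz, Spencer and
Vesztergombi~\cite{LSV}.

\section{The LP Formulation}
Let $y_i$ count the facilities at site $i$ and $x_{ij}$ the
connections from $j$ to them. The relaxation and its dual are
\begin{align*}
 \text{minimize}\quad&\textstyle\sum_if_iy_i+\sum_{i,j}d_{ij}x_{ij}
 &&\text{subject to}\quad\textstyle\sum_ix_{ij}\ge r_j,\quad
 0\le x_{ij}\le y_i;\\
 \text{maximize}\quad&\textstyle\sum_jr_j\alpha_j
 &&\text{subject to}\quad\textstyle\sum_j\beta_{ij}\le f_i,\quad
 \alpha_j-\beta_{ij}\le d_{ij},\quad\alpha,\beta\ge0.
\end{align*}
Fix optimal solutions $(x^\ast,y^\ast)$ and
$(\alpha^\ast,\beta^\ast)$.\footnote{Running times refer to rational
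input that includes the distances between sites, with demands written
in binary. The bounds on cost hold for real distances as well.}
Write $y(A)=\sum_{i\in A}y_i$ and $u^+=\max\{u,0\}$. For a site or
client $j$, let $B_j(t)$ be the set of sites at distance at most $t$
from $j$. If $y(\fac)\ge r_j$, then connecting client $j$ to the
nearest $r_j$ units of $y$ is optimal. These connections are integral
if $y$ is, and they cost
\[
 C_j(y)=\int_0^\infty\bigl(r_j-y(B_j(t))\bigr)^+\,dt .
\]

Let $T_j$ be the least $t$ with $y^\ast(B_j(t))\ge r_j$. Some site $i$
with $d_{ij}\ge T_j$ has $x^\ast_{ij}>0$, so complementary slackness
gives $\alpha^\ast_j\ge T_j$, as in~\cite{CS}. Therefore
\begin{equation}\label{eq:dual}
 \sum_jr_jT_j\le\LP .
\end{equation}
We will construct a random integral vector $Y$ with $\E Y=y^\ast$.
Call $\E C_j(Y)-C_j(y^\ast)$ the \emph{loss} of $j$. By
(\ref{eq:dual}), if every client has loss at most
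$\varepsilon r_jT_j$, then the expected total cost is at most
$(1+\varepsilon)\LP$.

\section{A $(1+O(\kappa_R/R))$-Approximation Algorithm}\label{sec:alg}
This section proves Theorem~\ref{thm:main}(a). We first obtain the
ratio $1+(60\kappa_R+27)/R$, and then remove the additive constant.

One could open $\floor{y^\ast_i}$ facilities at each site and round
the fractional parts independently. This ignores the metric, and it
may not even open enough facilities. We keep the first step, but make
the rounding errors of nearby sites cancel.

Start with $z=y^\ast$. While $z(\fac)\ge1$, find the smallest
$\rho\ge0$ such that $z(B_i(\rho))\ge1$ for some site $i$. Choose a
vector $0\le b\le z$ of total mass $1$ supported in this ball, and
subtract it from $z$. We call $b$ a \emph{bundle of radius $\rho$}.
What remains at the end is a last bundle, of mass less than $1$ and
radius $\infty$. Each bundle $b$ now independently opens one facility,
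at site $i$ with probability $b_i$; the last bundle opens none with
the remaining probability. Let $Y_i$ count the facilities opened at
$i$. Then $\E Y=y^\ast$. The bundles of radius $0$ amount to
$\floor{y^\ast_i}$ facilities at each site and can be formed at once.
There are at most $n$ other bundles.

For $\delta\ge0$, let $z^\delta$ be the sum of the bundles of radius
greater than $\delta$. Radii never decrease, so $z^\delta$ is the
value of $z$ when no ball of radius $\delta$ around a site holds a
unit of mass any more. That is,
\begin{equation}\label{eq:sparse}
 z^\delta(B_i(\delta))<1\qquad\text{for every site }i .
\end{equation}
A \emph{$\delta$-net} of $A\subseteq\fac$ is a maximal subset of $A$
whose pairwise distances exceed $\delta$. The balls of radius $\delta$
around its points cover $A$, so
\begin{equation}\label{eq:net}
 z^\delta(A)\le|S|\qquad\text{for every $\delta$-net $S$ of $A$.}
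\end{equation}

Fix a client $j$ and write $r=r_j$ and $T=T_j$. The set $B_j(T)$ has
diameter at most $2T$. By (\ref{eq:sparse}), bundles of radius at most
$2T$ carry more than $r-1$ of its mass, so at least $r$ of them meet
it. Each has diameter at most $4T$. Hence
\begin{equation}\label{eq:backup}
 Y(B_j(5T))\ge r\quad\text{in every outcome,}
\end{equation}
and in particular $Y$ is always feasible.

Let $D_b$ be the distance from $j$ to the facility opened by $b$, or
$\infty$ if there is none. For $s<t$ put
\[
 \chi(s,t)=\sum_b\Pr[D_b\le s]\,\Pr[D_b>t].
\]
This is a weighted count of the bundles that reach across the shell
between the radii $s$ and $t$. Only bundles of radius greater than
$(t-s)/2$ contribute to it.

\begin{lemma}\label{lem:loss}
Suppose that $\Lambda\ge0$ satisfies
$\min\{\chi(s,t),2r\}\le\Lambda^2/(t-s)^2$ for all $0\le s<t\le5T$.
Then the loss of $j$ is at most $3(T+\Lambda)$.
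\end{lemma}

\begin{proof}
The variable $N(t)=Y(B_j(t))$ is a sum of independent indicators. Let
$m(t)=y^\ast(B_j(t))$ be its mean, $v(t)\le m(t)$ its variance, and
$g(t)=|m(t)-r|$. These are step functions of $t$. By
(\ref{eq:backup}) and the identity $u^+=(|u|+u)/2$, the loss equals
$\int_0^{5T}\ell(t)\,dt$, where
\[
 \ell(t)=\tfrac12\bigl(\E|N(t)-r|-g(t)\bigr)
 \le\tfrac12\Bigl(\sqrt{v(t)+g(t)^2}-g(t)\Bigr).
\]
So $\ell(t)\le\sqrt{v(t)}/2$ always. Call $t$ \emph{noisy} if
$v(t)>2g(t)$. If $t$ is not noisy then $\ell(t)\le1/2$, and all such
$t$ together contribute at most $5T/2$.

Let $J$ be one of the intervals $[0,T)$ and $[T,5T]$, and let $s<t$ be
noisy points of $J$. Put $V=\max\{v(s),v(t)\}$. We have
$v(s)=\sum_b\Pr[D_b\le s]\Pr[D_b>s]$, and likewise for $t$. Splitting
off the event $s<D_b\le t$ in each of these two sums gives
\[
 V\le m(t)-m(s)+\chi(s,t).
\]
The function $m-r$ does not change sign on $J$, so
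$m(t)-m(s)\le\max\{g(s),g(t)\}\le V/2$. Thus $V\le2\chi(s,t)$.
Moreover, $m(s)\ge v(s)>2(m(s)-r)$ shows that
$\chi(s,t)\le m(s)<2r$. The hypothesis now yields
\[
 \max\{v(s),v(t)\}\le2\Lambda^2/(t-s)^2 .
\]
Suppose that the noisy points of $J$ have total length $\mu>0$. For
each of them, the supremum of its distances to the others is at least
$\mu/2$. So each has $v\le8\Lambda^2/\mu^2$ and
$\ell\le\sqrt2\Lambda/\mu$, and together they contribute at most
$\sqrt2\Lambda$. There are two choices of $J$, so the loss is at most
$5T/2+2\sqrt2\Lambda$.
\end{proof}

We claim that $\Lambda=(20\kappa_r+8)T$ satisfies the hypothesis.
Given $s<t\le5T$, put $\delta=(t-s)/2$ and take a $\delta$-net $S$ of
$B_j(s)$. By (\ref{eq:net}), $\chi(s,t)\le z^\delta(B_j(s))\le|S|$.
It is therefore enough to bound $k=\min\{|S|,3r\}$. If $k\le2$, then
$\sqrt k\le8T/(t-s)$. If $k\ge3$, then any $k$ points of $S$ have
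aspect ratio at most $2s/\delta\le20T/(t-s)$, so
$\sqrt k\le20\kappa_rT/(t-s)$. This proves the claim, and the loss of
$j$ is at most $(60\kappa_r+27)T$.

Passing to a subset does not increase the aspect ratio, so
$\kappa_r\le\sqrt{r/R}\,\kappa_R$ for $r\ge R$. By (\ref{eq:dual}),
the expected cost is at most
\begin{equation}\label{eq:first}
 \bigl(1+(60\kappa_R+27)/R\bigr)\LP .
\end{equation}
The method of conditional expectations makes the algorithm
deterministic. Indeed, after some bundles have been decided, $N(t)$ is
a known integer plus a sum of at most $n$ independent indicators. Its
distribution can be computed by dynamic programming, and only $n$
values of $t$ matter for each client.

It remains to remove the constant $27$. Let $\eta$ be the maximum of
$1/\asp(S)$ over all triples $S$ of sites, or $0$ if $n\le2$. Then
$\eta\le\kappa_R$. If $\eta\ge1/10$, then (\ref{eq:first}) already
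proves the theorem. If $\eta<1/10$, we also run the following rounding
and return the cheaper solution.

Let $U$ be a set of at least two sites, with diameter $D$ attained by
$i$ and $i'$. Every site of $U$ is within $\eta D$ of $i$ or $i'$. So
$U$ splits into two parts of diameter at most $2\eta D$, at distance
at least $(1-2\eta)D$ from each other. Splitting $\fac$ recursively
gives a binary tree whose nodes are sets of sites. In the order of the
leaves, lay consecutive half-open intervals of lengths $y^\ast_i$ on
the real line. Choose $\theta$ uniformly in $[0,1)$, and let $Y_i$
count the points of $\theta+\ints$ in the interval of $i$. Then
$\E Y=y^\ast$, and for every node $U$ the value $Y(U)$ is $y^\ast(U)$
rounded up or down. There are at most $n+1$ outcomes, so we can try
them all.

For a client $j$, with $r$ and $T$ as before, let $U$ be the smallest
node containing $B_j(T)$. Then $\diam U\le2T/(1-2\eta)\le5T/2$ and
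$Y(U)\ge r$. Put $A(t)=B_j(t)\cap U$. Connecting $j$ inside $U$ shows
that its loss is at most the integral over $t\ge0$ of
\[
 \E\bigl(r-Y(A(t))\bigr)^+-\bigl(r-y^\ast(A(t))\bigr)^+ .
\]
This vanishes when $A(t)$ is empty or a node, because $(r-u)^+$ is
affine in $u$ between consecutive integers. Otherwise $A(t)$ is a
disjoint union of $k\ge2$ maximal nodes, and the integrand is at most
$k$. The parents of these nodes are distinct, and each is \emph{cut},
meaning that it has sites both inside and outside $A(t)$. At least
$k-1\ge k/2$ of them are proper descendants of $U$. A node
$W\subseteq U$ is cut only for $t$ in an interval of length at most
$\diam W$. Hence the loss is at most
\[
 2\sum_{\text{nodes }W\subsetneq U}\diam W
 \le5T\sum_{l\ge1}(4\eta)^l\le34\,\eta T\le34\,\kappa_RT .
\]
Together with (\ref{eq:dual}), this completes the proof of
Theorem~\ref{thm:main}(a).

\section{Approximation for Normed Spaces}
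Suppose now that sites and clients lie in $\reals^p$ with some norm,
where $p\ge3$. We prove Theorem~\ref{thm:geo}(a) by a better estimate
of $\chi$ for the same bundles. A bundle that reaches across a shell
must lie near a sphere, and a sphere has dimension only $p-1$.

Fix a client $j$ and radii $0\le s<t\le5T$. Let $\delta$ range over
the numbers $2^l(t-s)/2$, $l=0,1,\dots$, that are less than $10T$.
Consider the bundles of radius in $(\delta,2\delta]$ that contribute
to $\chi(s,t)$. Each has diameter at most $4\delta$ and contains a site
outside $B_j(t)$. Their total contribution is therefore at most
$z^\delta(A)$, where $A=\{i:s-4\delta<d_{ij}\le s\}$.

Let $S$ be a $\delta$-net of $A$. The balls in $\reals^p$ of radius
$\delta/2$ around its points are disjoint, and they lie between the
radii $s-9\delta/2$ and $s+\delta/2$ around $j$. Put
$u=2s/\delta+1\le20T/\delta$. By (\ref{eq:net}) and a comparison of
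volumes,
\[
 z^\delta(A)\le|S|\le u^p-\bigl((u-10)^+\bigr)^p
 \le10p\,(20T/\delta)^{p-1}.
\]
All other contributing bundles have radius greater than
$10T\ge\diam B_j(s)$, so by (\ref{eq:sparse}) they contribute less
than $1$ in total. Summing the geometric series and using
$14p\le7^{p-1}$, we get
\[
 \chi(s,t)\le1+\frac{40p}{3}\Bigl(\frac{40T}{t-s}\Bigr)^{p-1}
 \le14p\Bigl(\frac{40T}{t-s}\Bigr)^{p-1}
 \le\Bigl(\frac{280T}{t-s}\Bigr)^{p-1}.
\]
Since $\min\{\chi,2r\}\le\chi^{2/(p-1)}(2r)^{1-2/(p-1)}$,
Lemma~\ref{lem:loss} applies with
$\Lambda=280\,(2r)^{1/2-1/(p-1)}T$. The loss of $j$ is then at most
\[
 1200\,r^{1/2-1/(p-1)}\,T\le1200\,R^{-1/2-1/(p-1)}\,rT ,
\]
and (\ref{eq:dual}) gives Theorem~\ref{thm:geo}(a).

\section{Lower Bounds for Every Site Metric}\label{sec:lower}
Here we prove Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:hard}.
The first step is to choose opening costs so that an instance
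penalizes the errors in a prescribed system of linear equations.

Suppose we have a set $S\subseteq\fac$, clients with demands $r_j$,
and numbers $\alpha_j\ge w>0$ such that $|d_{ij}-\alpha_j|\ge w$ for
all $i\in S$ and $j\in\cli$. Put
\[
 A_j=\{i\in S:d_{ij}<\alpha_j\},\qquad Z=\sum_jr_j\alpha_j,\qquad
 \Delta=\min_{Y\in\ints_{\ge0}^S}\frac1{|\cli|}\sum_j|Y(A_j)-r_j| .
\]
Set $f_i=\sum_j(\alpha_j-d_{ij})^+$ for $i\in S$, and $f_i=2Z$ for the
other sites. Call a vector $y\in\reals_{\ge0}^S$ \emph{exact} if
$y(A_j)=r_j$ for all $j$.

\begin{lemma}\label{lem:encode}
An exact vector gives a fractional solution of cost $Z$, which is
integral if the vector is. Moreover,
$\OPT\ge\bigl(1+w\Delta/\max_j(r_j\alpha_j)\bigr)Z$.
\end{lemma}

\begin{proof}
We need only consider solutions with $\sum_ix_{ij}=r_j$ for all $j$.
If such a solution is supported on $S$, its cost is
\[
 Z+\sum_j\Bigl[\sum_{i\in A_j}(\alpha_j-d_{ij})(y_i-x_{ij})
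 +\sum_{i\in S\setminus A_j}(d_{ij}-\alpha_j)\,x_{ij}\Bigr].
\]
For exact $y$, all brackets vanish if we take $x_{ij}=y_i$ on $A_j$
and $x_{ij}=0$ elsewhere. In general, the nonnegative numbers
$\sum_{i\in A_j}(y_i-x_{ij})$ and $\sum_{i\notin A_j}x_{ij}$ differ by
$y(A_j)-r_j$, so the $j$th bracket is at least $w|y(A_j)-r_j|$. An
integral solution supported on $S$ thus costs at least
$Z+w|\cli|\Delta$. Any other integral solution costs at least $2Z$,
which is no smaller, as the choice $Y=0$ in the definition of $\Delta$
shows.
\end{proof}

Let $S\subseteq\fac$ have $k$ points, $3\le k\le3R$, with diameter $D$
and smallest distance $\delta$. We can prescribe the sets
$A_j\subseteq S$ at will. Join client $j$ to $i\in S$ by an edge of
length $D$ if $i\in A_j$, and of length $D+\delta$ otherwise, and
extend the metric of $\fac$ by shortest paths. No given distance is
shortened: passing through a client costs at least $2D$, and reaching
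$i\in S$ from $j$ through another site costs at least $D+\delta$. Take
$\alpha_j=D+\delta/2$ and $w=\delta/2$. If all demands are at most
$4R$, Lemma~\ref{lem:encode} gives
\begin{equation}\label{eq:lower}
 \OPT\ge\Bigl(1+\frac{\Delta}{12R\asp(S)}\Bigr)Z .
\end{equation}

If $k=3$, use three clients whose sets $A_j$ are the three pairs, each
with the odd demand $r\in\{R,R+1\}$. The constant vector $r/2$ is
exact. The three pair sums of an integral vector have an even total,
so they cannot all equal $r$. Hence $\Delta\ge1/3$.

For $k\ge4$ we add up many small errors, in the spirit of~\cite{CNN}.
Fix a site $o\in S$. Suppose we are given three families, each
consisting of $q\le k$ pairwise disjoint subsets of $S\setminus\{o\}$,
called \emph{blocks}. Take a uniform sample space of $q$ four-wise
independent fair bits; one can be constructed in time polynomial in
$q$~\cite{ABI}. For each family and each sample point create a client.
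Its set $A_j$ consists of $o$ and the blocks of that family selected
by the bits. Its demand is $R$ plus the number of selected blocks, so
it lies in $[R,4R]$. A vector $y\ge0$ with $y_o=R$ and $y(P)=1$ for
every block $P$ is exact.

Say that an integral vector $Y$ \emph{violates} $P$ if $Y(P)\ne1$. We
claim that
\begin{equation}\label{eq:amplify}
 \text{if every $Y\in\ints_{\ge0}^S$ violates at least $u$ blocks,
 then }\Delta\ge\sqrt u/11 .
\end{equation}
Suppose that $Y$ violates $u_l$ blocks of the $l$th family. For a
random client of this family, the error $X=Y(A_j)-r_j$ has the form
$\mu+\frac12\sum_P\pm(Y(P)-1)$, with a constant $\mu$ and four-wise
independent fair signs. Its variance $\sigma^2$ is at least $u_l/4$,
and $\E X^4\le\mu^4+6\mu^2\sigma^2+3\sigma^4\le3(\E X^2)^2$. By
H\"older's inequality, as in the fourth moment method~\cite{Ber},
\[
 \E|X|\ge\sqrt{\E X^2/3}\ge\sqrt{u_l/12}.
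\]
The average over the three families is at least
$\frac13\sqrt{(u_1+u_2+u_3)/12}$, which proves (\ref{eq:amplify}).

We now prove Theorem~\ref{thm:main}(b), which is trivial for $n\le2$.
Let $S$ attain the maximum in the definition of $\kappa_R$. If
$k\ge4$, choose $q=\floor{(k-1)/3}\ge k/6$ disjoint triples in
$S\setminus\{o\}$. Make the three pairs of each triple into blocks,
one in each family. The vector with value $R$ at $o$ and $1/2$
elsewhere is exact, while an integral vector violates a block in every
triple. So $\Delta\ge\sqrt k/27$. The construction for $k=3$ satisfies
the same bound. Since $0<\LP\le Z$, inequality (\ref{eq:lower}) gives
$\OPT\ge(1+\kappa_R/(324R))\LP$, as required.

For Theorem~\ref{thm:hard} we use the following result of
Petrank~\cite{Pet}. There are an integer $K\ge3$ and a constant
$\varepsilon>0$ for which this problem is NP-hard: given a
three-dimensional matching instance with three ground sets of size
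$q$, in which each element lies in at most $K$ triples, distinguish
the case that a perfect matching exists from the case that every
matching has at most $(1-\varepsilon)q$ triples.

Given such an instance, put $n=Kq+1$, $S=\fac_n$ and $R=R_n$. Identify
the triples with distinct sites other than $o$. Each element defines
the block of triples containing it, and each ground set defines one
family. A perfect matching, together with $y_o=R$, is an integral
exact vector, so in the first case $\OPT\le Z$.

In the second case, let $Y\in\ints_{\ge0}^S$ violate $u$ blocks. The
unviolated blocks of the first family contain at least $q-u$ triples
with $Y_i>0$. Discard those that lie in some violated block; there are
at most $Ku$ of them. The rest form a matching, because an unviolated
block contains only one triple with $Y_i>0$. Thus
$q-(K+1)u\le(1-\varepsilon)q$, and so $u\ge\varepsilon n/(K+1)^2$. By
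(\ref{eq:lower}) and (\ref{eq:amplify}),
\[
 \OPT\ge\Bigl(1+\frac{\sqrt\varepsilon}{132(K+1)}\cdot
 \frac{\sqrt n}{R_n\asp(\fac_n)}\Bigr)Z .
\]
The reduction takes polynomial time, so Theorem~\ref{thm:hard} holds
for any positive $c<\sqrt\varepsilon/(132(K+1))$.

\section{Lower Bounds for Euclidean Spaces}
Finally we prove Theorem~\ref{thm:geo}(b). For the bound
$1+\Omega(1/R)$, place three sites at the vertices of an equilateral
triangle of side $2$, and three clients at the midpoints of its sides.
Take $\alpha_j=(\sqrt3+1)/2$ and $w=(\sqrt3-1)/2$. The sets $A_j$ are
the three pairs, so the case $k=3$ of Section~\ref{sec:lower} and
Lemma~\ref{lem:encode} give the bound.

Now fix $p\ge5$. All hidden constants below depend only on $p$, and
$R$ is large. Put
\[
 h=\floor{R^{1/p^2}},\qquad H=h^{p-1},\qquad L=h^p,
\]
so that $H^p=L^{p-1}$ and $L^p\le R$. We will find integer points and
halfspaces whose incidence matrix has a large determinant. As
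in~\cite{LSV}, this yields equations that no integral vector comes
close to satisfying. The error has the order of Alexander's
discrepancy bound for halfspaces~\cite{Ale}. We need a separate
argument because our halfspaces must have short integer normals, which
keep their boundaries away from the points. At the end we bend the
halfspaces into balls.

\emph{The normals.}
Consider the $H^p$ vectors $a\in\ints^p$ with $H\le a_1<2H$ and
$1\le a_l\le H$ for $l\ge2$. Call $a$ and $a'$ \emph{close} if
$\|a/a_1-a'/a'_1\|_\infty<1/L$. Fix $a_1$ and $a'_1$, with greatest
common divisor $g$. Closeness requires $|a_la'_1-a'_la_1|<4H^2/L$ for
each $l\ge2$. The number $a_la'_1-a'_la_1$ is a multiple of $g$. Each
of its values determines $a_l$ modulo $a_1/g$, and so comes from at
most $g$ pairs $(a_l,a'_l)$. This leaves at most $g+8H^2/L$ pairs for
each $l$. The total number of close pairs is therefore at most
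\[
 \sum_{a_1,a'_1}\Bigl(g+\frac{8H^2}{L}\Bigr)^{p-1}
 =O\Bigl(\sum_{g<2H}\frac{H^2}{g^2}\,g^{p-1}
 +\frac{H^{2p}}{L^{p-1}}\Bigr)=O(H^p).
\]
By Tur\'an's theorem there is a set $\mathcal N$ of $\Omega(H^p)$
vectors, no two of them close. Form the \emph{frequencies}
\[
 \xi=\frac{\tau}{4La_1}\,a,\qquad a\in\mathcal N,\quad
 \tau\in\{L,\dots,2L-1\}.
\]
They lie in $(0,1/2)^p$, and any two are at least $1/(4L)$ apart in
the maximum norm. Their number $k=|\mathcal N|L$ satisfies
$k=\Omega(L^p)$ and $k\le L^p\le R$.

\emph{The points.}
Write $\omega(t)=\exp(2\pi\sqrt{-1}\,t)$. Let $M$ be a large integer
constant, and let $X$ be the sum of $p+1$ independent uniform elements
of $\{ML,\dots,2ML-1\}^p$. The Hermitian matrix
$\Gamma_{\xi\xi'}=\E\,\omega(\ip{\xi-\xi'}{X})$ has unit diagonal.
Summing a geometric series gives
\[
 |\Gamma_{\xi\xi'}|\le\bigl(2ML\|\xi-\xi'\|_\infty\bigr)^{-p-1}
 \qquad(\xi\ne\xi').
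\]
For each $\xi$ and $l\ge0$, there are $O(2^{lp})$ frequencies $\xi'$
with $2^l\le4L\|\xi-\xi'\|_\infty<2^{l+1}$. So the absolute values of
the off-diagonal entries in any row sum to $O(M^{-p-1})$. We fix $M$
so that this is at most $1/2$. Then all eigenvalues of $\Gamma$ are at
least $1/2$.

Take independent copies $u_1,\dots,u_k$ of $X$, and let $\Phi$ be the
matrix with entries $\Phi_{\xi i}=\omega(\ip{\xi}{u_i})$. Expanding
the determinant gives $\E|\det\Phi|^2=k!\det\Gamma$. Hence we can fix
integer points $u_1,\dots,u_k$, necessarily distinct, with
\begin{equation}\label{eq:phi}
 |\det\Phi|^2\ge k!\,2^{-k}\ge(k/6)^k .
\end{equation}
Their coordinates lie in $[(p+1)ML,\,2(p+1)ML)$, so
$\ip{a}{u_i}=\Theta(HL)$ for all $a\in\mathcal N$.

\emph{The halfspaces.}
Let $W$ be the $0/1$ matrix whose columns are the points $u_i$ and
whose rows are the indicator vectors of the halfspaces
$\ip au\ge\gamma$. Here $a\in\mathcal N$, and $\gamma$ runs through
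the integers from $\min_i\ip a{u_i}$ to $\max_i\ip a{u_i}$. The number
of rows is $m=O(|\mathcal N|HL)=O(kH)$.

Each frequency is $\xi=\theta a$ with $0<\theta\le1/(2H)$. By
telescoping, its row of $\Phi$ is a linear combination of the rows of
$W$ with normal $a$. The coefficient is $\omega(\theta\gamma)$ for the
smallest $\gamma$, and
$\omega(\theta\gamma)-\omega(\theta(\gamma-1))$ for the others. The
squared moduli of these coefficients sum to $1+O(HL\theta^2)=O(L/H)$.
Thus $\Phi=UW$, where $\det(UU^\ast)\le(O(L/H))^k$ by Hadamard's
inequality. Let $A$ be a $k\times k$ submatrix of $W$ with the largest
absolute determinant. The Cauchy--Binet formula and the
Cauchy--Schwarz inequality give
\[
 |\det\Phi|^2\le\det(UU^\ast)\binom mk(\det A)^2
 \le(O(L))^k(\det A)^2 ,
\]
since $\binom mk\le(em/k)^k=(O(H))^k$. By (\ref{eq:phi}),
$|\det A|^{1/k}=\Omega(\sqrt{k/L})=\Omega(L^{(p-1)/2})$.

Add the point $u_0$ with all coordinates equal to $2(p+1)ML$. It lies
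in all the halfspaces. Add also the halfspace $\ip au\ge\ip a{u_0}$
for one $a\in\mathcal N$; among our points it contains only $u_0$. The
enlarged incidence matrix $A'$ has order $k'=k+1$ and
$|\det A'|=|\det A|$. Since $k\ge L$, we still have
$|\det A'|^{1/k'}=\Omega(L^{(p-1)/2})$.

\emph{The demands.}
Let $\Delta_0=\floor{|\det A'|^{1/k'}/6}-1$. The number of vectors in
$\ints^{k'}$ of $\ell_1$-norm at most $k'\Delta_0$ is at most
\[
 2^{k'}\binom{k'\Delta_0+k'}{k'}\le\bigl(2e(\Delta_0+1)\bigr)^{k'}
 <|\det A'| .
\]
The lattice $A'\ints^{k'}$ has $|\det A'|$ cosets in $\ints^{k'}$, so
some coset contains no such vector. Represent this coset as $A'y$ with
$y\in[0,1)^{k'}$, and then add $R$ to the coordinate $y_0$. The vector
$r=A'y$ stays in the coset, and its entries are now integers in
$[R,R+k]\subseteq[R,2R]$. These are the demands. For every integral
$Y$ we have $\|A'Y-r\|_1>k'\Delta_0$.

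\emph{The instance.}
Let $\|\cdot\|$ be the Euclidean norm and $Q=4\|u_0\|$. Place site $i$
at the point $v_i$ determined by
\[
 u_i=\frac{Q\,v_i}{1+\|v_i\|^2},\qquad\|v_i\|<1 .
\]
It exists because $\|u_i\|/Q\le1/4$. Suppose that row $j$ of $A'$ is
the halfspace $\ip au\ge\gamma$, and put $\gamma'=\gamma-1/2$. Place
client $j$ at $c_j=Qa/(2\gamma')$, and let
$\alpha_j=\sqrt{\|c_j\|^2-1}$. Since $\gamma'=\Theta(HL)$ and
$\gamma'\le\|a\|\|u_0\|$, we have $2\le\|c_j\|=O(1)$. Expanding the
square gives
\[
 \alpha_j^2-d_{ij}^2=2\ip{c_j}{v_i}-1-\|v_i\|^2
 =(1+\|v_i\|^2)\,\frac{\ip a{u_i}-\gamma'}{\gamma'} .
\]
So $d_{ij}<\alpha_j$ exactly when $u_i$ lies in the halfspace. Hence
$y$ is exact and $\Delta\ge\Delta_0$. Also
$|\ip a{u_i}-\gamma'|\ge1/2$ and $\alpha_j+d_{ij}=O(1)$, so
Lemma~\ref{lem:encode} applies with $w=\Omega(1/(HL))$. We conclude
that
\[
 \frac{\OPT}{\LP}-1
 =\Omega\Bigl(\frac{L^{(p-1)/2}}{HLR}\Bigr)
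 =\Omega\Bigl(\frac{h^{(p^2-5p+2)/2}}{R}\Bigr)
 =\Omega\bigl(R^{-1/2-5/(2p)+1/p^2}\bigr).
\]
This proves Theorem~\ref{thm:geo}(b). For $p=5$ the last bound is
$\Omega(R^{-24/25})$, so the rate $1/R$ that holds in three dimensions
fails in five.

\end{document}
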